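# A one-point reduction for the Σ₃ᵖ-completeness of the Vapnik-Červonenkis dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Schäfer proved that deciding the VC dimension of a concept class given by a circuit is $\Sigma_3^p$-complete. His reduction uses a separate block of points for each assignment to the outermost variables, and it needs a correction because all blocks share the empty set. We give a reduction in which each such assignment is a single point and no correction is needed. The concepts are the sets $b\cup\{a\}$, with $a$ left out when $\Phi(a,b,c)$ is false. The proof also shows that the problem stays hard if a shattered set within one point of the optimum is supplied with the input.*

## 1 Introduction

The Vapnik-Červonenkis dimension, or VC dimension, of a family of sets is the size of a largest set that the family *shatters*, that is, intersects in every possible way. It was introduced in the study of uniform convergence [9]. It became a basic parameter of learning theory when Blumer, Ehrenfeucht, Haussler and Warmuth [2] related it to the number of examples a learner needs.

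The cost of computing it depends on how the family is presented. Linial, Mansour and Rivest [3] considered incidence matrices, for which Papadimitriou and Yannakakis [6] proved the problem **LOGNP**-complete. Schäfer [7] considered circuits and proved the resulting problem, VC DIMENSION, complete for $\Sigma_3^p$. We give a simpler proof of Schäfer's theorem.

The task is to turn a formula $(\exists a)(\forall b)(\exists c)\,\Phi(a,b,c)$ into a family of sets. Read the assignment $b$ as a subset of $N=\{1,\dots,n\}$. Our family shatters $N$ whatever the formula is. Each assignment $a$ is one further point, and $N\cup\{a\}$ is shattered exactly when $(\forall b)(\exists c)\,\Phi(a,b,c)$ holds.

The earlier proofs known to us use a product where we use a union. In their shortest form, which we recall from Mossel and Umans's account [5] of Schäfer's reduction, the triple $(a,b,c)$ contributes the set $\{a\}\times b$ if $\Phi(a,b,c)$ is true, and the empty set otherwise. As it stands this is not a correct reduction, since $\{a\}\times\emptyset$ records neither $a$ nor the value of $\Phi$. For example, a tautology and the disjunction of the $n$ universal variables produce the same family, although the quantified formula is true for the first and false for the second. So the assignment $b=\emptyset$ needs a separate step. One can first rewrite the formula so that this assignment is harmless. Alternatively, as in [7], one can add a padding bit to every index and a position to every block, and switch that bit on when recovering a witness.

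Our construction removes both the product and this step. The set $b\cup\{a\}$ retains $a$ even when $b$ is empty, so all assignments are treated alike, and one equivalence gives both directions of the reduction. The streamlined product proof is already short, and this is the whole of our saving over it. Compared with the proof printed in [7], we also avoid sorting the shattered points and analyzing their prefixes and suffixes.

Several ingredients are borrowed. The upper bound, the choice of source problem, and the indexing of sets by full assignments come from [7]. A universe with two kinds of points, one encoding assignments and the other selecting a test, appears in Manurangsi and Rubinstein's randomized reduction from Label Cover to the matrix problem [4, Section 3.2]. Our set $N$ plays the role of their test selection elements. We have not seen the reduction below elsewhere, but the theorem is a textbook exercise [1, Exercise 5.13], and we cannot speak for unpublished solutions.

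## 2 Computing the VC dimension

Let $\Sigma=\{0,1\}$, and write $s[j]$ for bit $j$ of a string $s$. Completeness refers to polynomial-time many-one reductions. A *concept class* is a family of subsets, called *concepts*, of some universe.

**Definition 2.1** *A concept $D$ cuts out the subset $D\cap F$ of a set $F$. A concept class $\mathcal C$ shatters $F$ if every subset of $F$ is cut out by some concept of $\mathcal C$. For a nonempty class over a finite universe, $VC(\mathcal C)$ is the largest size of a shattered set.*

A circuit $C(i,x)$ with inputs $i\in\Sigma^l$ and $x\in\Sigma^m$ generates the concepts $C_i=\{x: C(i,x)=1\}$. We write $VC(C)$ for the dimension of the class $\{C_i: i\in\Sigma^l\}$.

> VC DIMENSION
> *Instance:* A circuit $C(i,x)$ as above, and an integer $k\ge1$ in binary.
> *Question:* Is $VC(C)\ge k$?

We use one outside result, the theorem of Stockmeyer and Wrathall [8, 10] that QSAT₃ is $\Sigma_3^p$-complete. This is the problem of deciding whether
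$$(\exists a\in\Sigma^p)(\forall b\in\Sigma^n)(\exists c\in\Sigma^q)\ \Phi(a,b,c)$$
is true, given a Boolean formula $\Phi$ in three nonempty blocks of variables.

We begin with the upper bound, argued as in [7].

**Lemma 2.2** VC DIMENSION *belongs to $\Sigma_3^p$.*

**Proof** Shattering $k$ points takes $2^k$ concepts, so we reject if $k>l$. Otherwise consider the statement
$$(\exists x_1,\dots,x_k\in\Sigma^m)(\forall s\in\Sigma^k)(\exists i\in\Sigma^l)\ \bigwedge_{j=1}^k\bigl[C(i,x_j)=s[j]\bigr].$$
Its quantified strings have polynomial length, and the conjunction can be evaluated in polynomial time. The $x_j$ are forced to be distinct, so the statement says that some set of $k$ points is shattered. This is equivalent to $VC(C)\ge k$, because subsets of shattered sets are shattered. □

**Theorem 2.3 (Schäfer [7])** VC DIMENSION *is complete for $\Sigma_3^p$.*

**Proof** By Lemma 2.2 it suffices to reduce from QSAT₃. Given an instance as above, read each $b\in\Sigma^n$ as a subset of $N=\{1,\dots,n\}$. Over the disjoint union of $N$ and $\Sigma^p$, let $\mathcal C$ consist of the concepts
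$$
C_{abc}:=\begin{cases} b\cup\{a\} & \text{if } \Phi(a,b,c) \text{ is true},\\ b & \text{otherwise.}\end{cases}
$$

A shattered set is contained in some concept, so a shattered set with more than $n$ points must have the form $N\cup\{a\}$. Fix $a$. The subsets of $N\cup\{a\}$ are the sets $b$ and $b\cup\{a\}$ with $b\subseteq N$.

- The subset $b$ is always cut out: take $C_{a'bc}$ with any $a'\ne a$ and any $c$.
- The subset $b\cup\{a\}$ is cut out by $C_{a'b'c}$ if and only if $a'=a$, $b'=b$, and $\Phi(a,b,c)$ is true.

Thus $N\cup\{a\}$ is shattered if and only if $(\forall b)(\exists c)\,\Phi(a,b,c)$, and so
$$VC(\mathcal C)\ge n+1\iff(\exists a)(\forall b)(\exists c)\,\Phi(a,b,c).$$

To generate $\mathcal C$ by a circuit, name the points by strings of length $n+p$. The point $j\in N$ is the string $e_j$ whose only 1 is in position $j$, and the point $a$ is $0^na$. The remaining strings lie in no concept and do not affect the dimension. The circuit
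$$C(abc,x):=\bigl(\Phi(a,b,c)\wedge[x=0^na]\bigr)\ \vee\ \bigvee_{j=1}^n\bigl(b[j]\wedge[x=e_j]\bigr)$$
can be written down in polynomial time, and the reduction outputs $(C,n+1)$. □

The construction shows that all of the difficulty can lie in the last point.

**Corollary 2.4** *Deciding whether $VC(C)\ge k$ remains $\Sigma_3^p$-hard if the input includes a shattered set $F$ of size $k-1$, with the promise that $VC(C)\le k$ and that every shattered set of size $k$ contains $F$.*

**Proof** Take $k=n+1$ and $F=N$ above. The set $N$ is shattered because $C_{abc}\cap N=b$, and every larger shattered set has the form $N\cup\{a\}$. □

**Remark** The product construction does not give this corollary. There a single point of a shattered set already determines $a$. Only polynomially many points remain as candidates for extending the set, so the question whether it can be extended falls into $\Pi_2^p$.

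## 3 Further Research

Our instances have dimension $n$ or $n+1$, so by themselves they say nothing about approximation within a constant factor. Mossel and Umans [5] proved that approximating the VC dimension within $2-\varepsilon$ is $\Sigma_3^p$-hard for every $\varepsilon>0$, and that a factor of 2 can be achieved in **AM**. Their hardness proof solves a randomness extraction problem by means of list-decodable codes. It would be interesting to know whether keeping the points for $a$ apart from the points for $b$ can simplify that proof as well.
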